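\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Price of a Hidden Arrival Phase for Multiple Sleeping Servers with MMPP Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queue-threshold sleeping policies for $M$ servers fed by a Markov-modulated Poisson process (MMPP) use the current arrival phase. We determine how much is lost when the phase is hidden. The model is in continuous time, with pooled exponential servers, linear delay and running costs, start-up costs, and an initially empty, sleeping system. We compare the best phase-blind policy, which may use memory, randomization and the exact traffic parameters, with the best phase-aware policy. Over all traffic and system parameters, the worst-case cost ratio lies between $\frac{e}{e-1}M$ and $\frac{e}{e-1}M+27$. If no phase loads the pool above $\rho<1$, the worst-case ratio is $\Theta(\min\{M,(1-\rho)^{-1/3}\})$. Both results hold for discounted and for average cost, and three phases already force these orders of growth. In contrast, for interrupted Poisson traffic with average cost and an infinite buffer, the ratio is at most $81$ for every $M$.
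\end{abstract}

\section{Introduction}

Base stations and data centers save \emph{energy} by letting unneeded servers sleep. The saving has to be weighed against the \emph{delay} of waiting jobs and the energy spent on waking the servers again. When traffic is \emph{bursty}, the right balance changes over time, and a common way to describe this is a Markov-modulated Poisson process (MMPP).

An MMPP leads to a Markov decision process (MDP) whose state contains the arrival phase. The phase, however, is a variable of the traffic model. A real controller sees only jobs arriving and leaving. It is therefore important to know how much of the performance promised by the MDP can be obtained without the phase.

\subsection{Related Work and Main Contributions}

Kamitsos \emph{et al.} \cite{kam} study threshold sleeping for one server with Poisson arrivals, building on Lu and Serfozo \cite{lu}. Wu \emph{et al.} \cite{wu} and Leng \emph{et al.} \cite{leng} consider one server with an interrupted Poisson process (IPP), and the latter treat the phase as hidden. Our starting point is the letter of Jiang, Krishnamachari, Zhou and Niu \cite{jiang}. It passes to $M$ servers and a general MMPP, and proposes queue-threshold policies with separate thresholds for each phase. These policies require the phase to be observed.

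The closest results on control without traffic information come from competitive analysis. Karlin \emph{et al.} \cite{karlin} obtain the optimal randomized ratio $e/(e-1)$ for the rent-or-buy decision that an idle server faces. Constant ratios are known for many servers when no backlog is carried forward \cite{lin,luchen}. With backlog, Lam \emph{et al.} \cite{lam} obtain a constant ratio for one processor, and point out that a processor of bounded speed may be unable to catch up after sleeping too long. Chan \emph{et al.} \cite{chan} give a $(1+\varepsilon)$-speed $O(\varepsilon^{-2})$-competitive algorithm for several processors that are not pooled. Rutten and Mukherjee \cite{rm} have the same three costs as \cite{jiang}, in a fluid model with an \emph{unlimited} pool. They prove a ratio of $5$ and a deterministic lower bound of $2.549$.

In this letter, we show that no constant ratio is possible for a finite pool, even when the traffic law is known. In the worst case over all parameters, hiding the phase multiplies the optimal cost by $\frac{e}{e-1}M+O(1)$ (Theorem~\ref{t1}). When the peak load is at most $\rho<1$, the worst case has order $\min\{M,(1-\rho)^{-1/3}\}$ (Theorem~\ref{t2}). The lower bounds cover every phase-blind policy, including the solution of the partially observable MDP. The matching policies need no knowledge of the traffic other than $\rho$. We are not aware of an earlier lower bound for the pooled model that grows with $M$.

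For average cost and an infinite buffer, the large loss needs both generalizations made in \cite{jiang}. It is bounded for one server with any MMPP (Theorem~\ref{t1}), and for any number of servers with an IPP (Theorem~\ref{t3}). Our proofs do not use the structural theorem of \cite{jiang}. In the lower bounds, the phase-aware policy is an explicit queue-threshold policy.

\section{System Model and Problem Formulation}

We use the continuous-time model of \cite{jiang}, without its slotted approximation. The phase $S(t)$ is a finite irreducible Markov chain with transition rates $\sigma_{SS'}$ and a given initial distribution. Jobs arrive at rate $\lambda_{S(t)}$ to a buffer of size $B\in\{1,2,\ldots,\infty\}$, and are lost at no cost if it is full. There are $Q(t)$ jobs in the system and $W(t)\in\{0,\ldots,M\}$ active servers, with $Q(0)=W(0-)=0$. The service rate is $W\mu$ whenever $Q>0$. The \emph{peak load} is $\max_S\lambda_S/(M\mu)$.

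To compare policies, we drive all of them by the same arrivals and the same independent Poisson clocks $1,2,\ldots$ of rate $\mu$. A tick of clock $i$ at time $t$ removes a job if $i\le W(t-)$ and $Q(t-)>0$.

A \emph{phase-blind} policy chooses $W(t)$ as a function of a random seed and of the arrivals (admitted or not) and ticks up to time $t$. Seeing ticks that remove no job gives no extra power, since they can be simulated. A \emph{phase-aware} policy also sees the phases up to time $t$. Both may depend on all model parameters. Paths of $W$ are right-continuous, with finitely many jumps in bounded intervals.

Per unit time, a job costs $\omega>0$ and an active server costs $c>0$. Starting a server costs $K>0$. The constants $c$ and $K$ correspond to $E_{\rm on}$ and $E_{\rm sw}$ in \cite{jiang}. Fix a discount rate $\alpha\ge0$ and write $\av{F}=\E\int_0^Te^{-\alpha t}F(t)\,dt$. Let $dW^+$ and $dW^-$ denote the sizes of the upward and downward jumps of $W$. The cost is
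\begin{equation}
J=H+\En(W),\qquad H=\omega\av{Q},\qquad \En(W)=c\av{W}+K\,\E\int_{[0,T]}e^{-\alpha t}dW^+ .
\end{equation}
For $\alpha>0$ we take $T=\infty$. For $\alpha=0$ the objective is the average cost $\limsup_{T\to\infty}J/T$, and we omit terms that are bounded uniformly in $T$. With this convention, integration by parts gives, for bounded $W$,
\begin{equation}\label{down}
\En(W)=\bar c\,\av{W}+K\,\E\int_{[0,T]}e^{-\alpha t}dW^-,\qquad \bar c=c+\alpha K .
\end{equation}

The \emph{price} of an instance is the infimum of the phase-blind costs divided by the infimum of the phase-aware costs. We consider instances in which the latter is positive and finite. Let $\Gamma(M)$ be the supremum of the price over all MMPPs and all $\mu,\omega,c,K,B$. Let $\Gamma(M,\rho)$ be the supremum over the instances of peak load at most $\rho$.

We will use the following form of Dynkin's formula. Suppose that $\Phi\ge0$ starts at zero and has drift at most $F_2-F_1$, where $F_1,F_2\ge0$, apart from jumps dominated by those of a nondecreasing process $G$. Then
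\begin{equation}\label{dyn}
\av{F_1}+\alpha\av{\Phi}\le\av{F_2}+\E\int_{[0,T]}e^{-\alpha t}dG .
\end{equation}
This follows by applying the formula to $e^{-\alpha t}\Phi$ up to localizing stopping times, dropping the nonnegative terminal value, and using monotone convergence.

\section{The Price of a Hidden Phase}

We first describe the two constructions behind the theorems. Their properties are proved in Lemmas~\ref{l1}--\ref{l3} (Appendix).

\textbf{Hard instances.} Most bursts will be short and need few servers. A few will be long and nearly saturate the pool, so that a backlog formed at their start persists. The two kinds look alike while they last.

Fix integers $n\ge1$ and $1\le v\le M$, and reals $\varepsilon,p\in(0,1)$, $\theta>0$, $\ell\ge1$ and $0<t_0\le t_1$. With $\mu$ and $\gamma$ to be chosen, set $K=1$, $c=\gamma$ and $\omega=\theta/\mu$. The MMPP has $n+2$ phases and alternates between silences and bursts, beginning with a silence.
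\begin{itemize}
\item A burst is \emph{long} with probability $p$ and \emph{short} otherwise. These two phases have mean durations $\ell$ and $1$, respectively. Both have arrival rate $(1-\varepsilon)M\mu$.
\item A silence has no arrivals. It starts in phase $j=\min\{Z,n\}$, where $Z\ge1$ is a fresh geometric variable of mean $n$, and runs through the phases $j,j-1,\ldots,1$. Phase $n$ is left at rate $\gamma$, and the others at rate $n\gamma$.
\end{itemize}
Put $a_n=\E\min\{Z,n\}/n=1-(1-1/n)^n$ and
\begin{align}
L&=\min_{0\le y\le M}\Big\{e^{-t_0}y+p\theta\int_{t_0}^{t_1}e^{-t/\ell}\big[t_0(M-y)-\varepsilon Mt\big]^+dt\Big\},\label{L}\\
U&=a_n+v-1+pM+3\theta M^2/v .
\end{align}
Lemma~\ref{l1} shows that the price can be made to exceed any number below $L/U$.

\textbf{Reference system.} Our phase-blind policies simulate a system with an unlimited pool and with the same arrivals, clocks and buffer size. It has $q$ jobs and $w$ active servers, both initially zero. It starts one server at rate $\omega q/K$ and stops one at rate $cw/K$. This is a jump version of the balanced capacity scaling rule of \cite{rm}. Given a target $V(t)\in\{0,\ldots,M\}$ with $V\ge\min\{w,M\}$, the real system uses
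\begin{equation}\label{rule}
W=\begin{cases}M,&Q>q,\\ V,&Q\le q.\end{cases}
\end{equation}
Write $h=\omega\av{q}$ and $\beta=\sqrt{K\mu/\omega}$. Starred quantities refer to an arbitrary phase-aware policy, run with a seed independent of ours. Its cost is $J^*=H^*+\En^*$. Lemma~\ref{l2} gives $h\le H^*+3\En^*$.

\begin{theorem}\label{t1}
For every $M\ge1$ and $\alpha\ge0$,
\begin{equation}
\frac{e}{e-1}M\le\Gamma(M)\le\frac{e}{e-1}M+27 .
\end{equation}
Over instances with $n+2$ phases and peak load below one, the supremum of the price is at least $M/a_n$. In particular, it is at least $M$ for three phases. The upper bound is met by a policy that uses no traffic parameter.
\end{theorem}

\begin{IEEEproof}
\textbf{Lower bound:} For $s\in(0,1)$ take $v=1$, $p=\theta=t_0=s$, $t_1=\ell=s+es^{-3}$ and $\varepsilon=s/\ell^2$. Since $e^{-1}\le e^{-t/\ell}\le1$ on $[t_0,t_1]$, the expression in \eqref{L} is at least $e^{-s}y+(M-y)-sM$. Hence
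\[
\frac LU\ge\frac{(e^{-s}-s)M}{a_n+s(M+3M^2)}\longrightarrow\frac M{a_n}\qquad(s\to0).
\]
Now apply Lemma~\ref{l1}, and note that $a_1=1$ and $a_n\to1-1/e$.

\textbf{Policy:} Let $b=\lceil M\bar c/\omega\rceil$. A counter $u\in\{0,\ldots,b-1\}$ starts at a uniformly random value and increases by one modulo $b$ at every arrival. An arrival is \emph{marked} if it sets $u$ to zero. Define
\[
\psi(x)=\frac{\bar c}{K}\int_0^xe^{-\alpha t}dt ,
\]
so that $\psi(\infty)>1$. Each marked arrival replaces the current timer by one of length $\psi^{-1}(\xi)$. Here $\xi$ is drawn afresh from the density $e^\xi/(e-1)$ on $(0,1)$, which is the distribution used in \cite{karlin}. Let $z(t)=1$ while a timer runs and $z(t)=0$ otherwise. If $b>B$, set $z\equiv0$ instead. We use \eqref{rule} with
\[
V=\max\{\min\{w,M\},\,M\tilde z\},\qquad \tilde z=\max\{z,\one(Q-u\ge b)\}.
\]

\textbf{Cost apart from the timers:} If $W<M$, then $Q\le d:=2b-2$. Since $\omega d\le2M\bar c$, Lemma~\ref{l3} gives
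\[
H\le h+H^*+\omega d\,\av{\one(Q>q)}\le3h+H^* .
\]
The quantity $Q-u$ increases only at marked arrivals, and it never reaches $b$ if $b>B$. Thus every upward jump of $\tilde z$ is one of $z$. Moreover, $cM\one(Q-u\ge b)\le\omega Q$. It follows that $M\En(\tilde z)\le M\En(z)+H$.

Lemma~\ref{l2} gives $\En(w)=c\av{w}+h\le2h$. By Lemma~\ref{l3}(b), therefore, $\En(W)\le3h+M\En(z)+H$. Adding the delay cost,
\begin{equation}\label{rest}
J\le9h+2H^*+M\En(z)\le27\En^*+11H^*+M\En(z).
\end{equation}

\textbf{Cost of the timers:} We may assume $b\le B$. Call a right-continuous $\{0,1\}$-valued process $z'$ a \emph{cover} if it equals $1$ at all marked arrival times $\tau_1<\tau_2<\cdots$. We claim that every cover satisfies
\begin{equation}\label{ski}
\En(z)\le\frac e{e-1}\,\En(z').
\end{equation}
Condition on the marked times and use \eqref{down}. Consider the interval $(\tau_k,\min\{\tau_{k+1},T\}]$, of length $x$, and measure cost in units of $Ke^{-\alpha\tau_k}$. Put $y=\psi(x)$.

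A cover that stays at $1$ on the interval pays $y$. A cover that first drops after time $s$ pays at least $\psi(s)+e^{-\alpha s}\ge1$, because $\bar c\ge\alpha K$. The expected payment of $z$ is at most
\[
\E\big[\min\{\xi,y\}+\one(\xi\le y)\big]=\frac e{e-1}\min\{y,1\}.
\]
Summing over $k$ proves \eqref{ski}.

Now let $z'(t)=1$ exactly when $W^*(t)\ge1$, or when $W^*=0$ throughout $[\tau_k,t]$ for some $\tau_k\le t$. This is a cover, and it drops only when $W^*$ drops. Suppose that $W^*(t)=0$ and that $a$ jobs have arrived in the current interval on which $W^*=0$. Then $Q^*(t)\ge\min\{a,B\}$. The initial counter is independent of the starred system, so one of these jobs is marked with conditional probability $\min\{a,b\}/b\le Q^*(t)/b$. By \eqref{down},
\[
\En(z')\le\En^*+\bar c\,\av{Q^*}/b\le\En^*+H^*/M .
\]
Together with \eqref{rest} and \eqref{ski}, this gives $J\le(\frac e{e-1}M+27)J^*$.
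\end{IEEEproof}

The mean load of the hard instances can be made arbitrarily small, so a low mean load gives no protection. A bound on the peak load does.

\begin{theorem}\label{t2}
Let $M\ge1$, $\alpha\ge0$, $0<\rho<1$ and $R=\min\{M,(1-\rho)^{-1/3}\}$. Then
\begin{equation}
R/41\le\Gamma(M,\rho)\le39R .
\end{equation}
Three phases suffice for the lower bound. The upper bound is met by a policy that uses no traffic parameter other than $\rho$.
\end{theorem}

\begin{IEEEproof}
\textbf{Lower bound:} Every price is at least one, so assume $R>41$. Take
\[
n=1,\quad\varepsilon=R^{-3},\quad p=3/R,\quad\theta=R^{-2},\quad v=\lceil2M/R\rceil,
\]
together with $t_0=1$, $t_1=1/(2\varepsilon)$ and $\ell=10t_1$. The peak load is $1-\varepsilon\le\rho$. Since $2M/R\le v\le3M/R$, we have $U\le7.5M/R$.

If $y\ge M/2$, the first term in \eqref{L} is at least $M/(2e)$. Otherwise the second term is at least
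\[
3\varepsilon Me^{-1/10}\int_1^{t_1}\Big(\frac12-\varepsilon t\Big)dt=\frac32e^{-1/10}\Big(\frac12-\varepsilon\Big)^2M\ge\frac M{2e}.
\]
Thus $L/U\ge R/(15e)>R/41$, and Lemma~\ref{l1} applies.

\textbf{Upper bound:} We prove slightly more, for use in Theorem~\ref{t3}. Suppose that $\varepsilon>0$ and a function $f$ from the phases to $[0,F]$ satisfy
\begin{equation}\label{load}
\lambda_S+\sum_{S'\ne S}\sigma_{SS'}\big(f(S')-f(S)\big)\le(1-\varepsilon)M\mu\qquad\text{for all }S.
\end{equation}
We show that for every $C\ge2$ there is a phase-blind policy with
\begin{equation}\label{gen}
J\le3\left(5C+2+\max\left\{\frac12,\ \frac2{\varepsilon C}\Big(\frac2C+\frac F{M\beta}\Big)\right\}\right)J^* .
\end{equation}
Taking $F=0$, $\varepsilon=1-\rho$ and $C=2\varepsilon^{-1/3}$ gives the factor $33\varepsilon^{-1/3}+6\le39\varepsilon^{-1/3}$. Theorem~\ref{t1} gives a factor of at most $29M$. So \eqref{gen} implies the result.

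\textbf{Policy:} Put $m=M/C$ and $b=\lceil m\max\{\beta,\bar c/\omega\}\rceil$. Draw $\eta$ once, uniformly from $[0,1)$, and use \eqref{rule} with
\[
V=\lfloor g+\eta\rfloor,\qquad g=\min\{M,\ Cw+M(q/b)^2\}.
\]

\textbf{Energy:} The path of $g$ does not depend on $\eta$. Averaging over $\eta$ shows that $\En(V)=\En(g)$. Since $g\le Cw+Mq/b$, Lemma~\ref{l2} gives $\bar c\av{g}\le2Ch$.

There are two ways for $g$ to fall. When a reference server stops, which happens at rate $cw/K$, it falls by at most $C$. At a reference departure it falls by at most $2Mq/b^2$, and only if $w<m$, so at rate at most $m\mu$. Since $b^2\ge m^2K\mu/\omega$, these contribute at most $Ch$ and $2Ch$ to \eqref{down}. Hence $\En(V)\le5Ch$, and Lemma~\ref{l3}(b) yields
\begin{equation}\label{en2}
\En(W)\le(5C+1)h .
\end{equation}

\textbf{Delay:} If $W<M$, then $Q\le q\le d:=b-1$. So $Q\le Q^*+d$ at all times by Lemma~\ref{l3}(c), and $Q>2d$ implies $Q\le2Q^*$. With $D=\{\max\{q,Q^*\}<Q\le2d\}$, we obtain
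\begin{equation}\label{del2}
H\le h+2H^*+\omega d\,\av{\one_D}.
\end{equation}
If $\beta\le\bar c/\omega$, then $\omega d\le M\bar c/2$, and the last term is at most $h/2$ by Lemma~\ref{l3}(b). Otherwise $d\le m\beta$. In this case define
\begin{align*}
\chi&=\max\big\{\one(Q>q),\ \min\{1,(2w/M-1)^+\}\big\},\\
\Psi&=\chi\,\one(Q>Q^*)\min\{Q+f(S),\,2d+F\}.
\end{align*}
Starting a reference server raises $\Psi$ by at most $2(2d+F)/M$. Stopping one does not raise it.

It remains to consider arrivals, ticks and phase changes. None of them raises $\chi$, by Lemma~\ref{l3}(a). If $\chi>0$, then $Q>q$ or $w>M/2\ge m$, so $W=M$ and none of them can turn $Q\le Q^*$ into $Q>Q^*$. They therefore leave $\Psi$ at zero unless $\chi>0$ and $Q>Q^*$.

In the remaining states, all $M$ servers work on a nonempty queue. By \eqref{load}, $Q+f(S)$ then has drift at most $-\varepsilon M\mu$. The minimum in $\Psi$ obeys the same drift bound when $Q+f(S)\le2d+F$, and otherwise it cannot increase. On $D$ we have $\chi=1$ and $Q+f(S)\le2d+F$. Thus \eqref{dyn} gives
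\[
\varepsilon M\mu\,\av{\one_D}\le\frac{2(2d+F)}{MK}\,h,
\qquad\text{so}\qquad
\omega d\,\av{\one_D}\le\frac2{\varepsilon C}\Big(\frac2C+\frac F{M\beta}\Big)h .
\]
Combining this with \eqref{en2}, \eqref{del2} and $h\le H^*+3\En^*$ proves \eqref{gen}.
\end{IEEEproof}

The hard instances use two kinds of burst. An IPP, which has one ON phase and one OFF phase without arrivals, behaves differently.

\begin{theorem}\label{t3}
For IPP arrivals, $\alpha=0$ and $B=\infty$, the price is at most $81$ for every $M$.
\end{theorem}

\begin{IEEEproof}
Let $\lambda$ be the arrival rate in the ON phase, and let $\sigma$ and $\nu$ be the rates of leaving ON and OFF. The fraction of time spent in ON is $\pi=\nu/(\sigma+\nu)$. Bursts begin at rate $r=(1-\pi)\nu$ and have mean size $\zeta=\lambda/\sigma$. Here $J$ and $J^*$ denote average costs. We have $J^*\ge c\pi\lambda/\mu$, since the expected queue grows linearly if the average service capacity is below $\pi\lambda$.

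Three cases follow quickly.
\begin{itemize}
\item If $\pi\lambda\ge M\mu/4$, keep all servers active. Then $Q\le Q^*$ and $cM\le4J^*$, so $J\le5J^*$.
\item If $\lambda\le M\mu/2$, then \eqref{gen} with $C=2$, $\varepsilon=1/2$ and $F=0$ gives $J\le42J^*$.
\item If $\pi\lambda<M\mu/4$ and $\zeta\le M\beta$, take $f({\rm ON})=F=\lambda/(\sigma+\nu)\le\zeta$ and $f({\rm OFF})=0$. The left side of \eqref{load} is $\pi\lambda$ in both phases. So \eqref{gen} with $C=2$ and $\varepsilon=3/4$ gives $J\le44J^*$.
\end{itemize}
In the remaining case, $\pi\lambda<M\mu/4$, $\lambda>M\mu/2$ and $\zeta>M\beta$. Since $\pi\lambda=\zeta/(1/\sigma+1/\nu)$, the first two inequalities give $1/\nu>2\zeta/(M\mu)$. Put $k=\min\{K,c/\nu\}$. We claim that
\begin{equation}\label{ipp}
J^*\ge rkM/32 .
\end{equation}

Consider the bursts that begin in $(0,T]$, whose expected number is $N_T=rT+O(1)$. Let $\Lambda_j$ be the length of burst $j$. Let $Y_j$ be the maximum of $W^*$ over that burst and the instant before it. The expected running cost during OFF equals $c/\nu$ times the expected sum of the values of $W^*$ just before the bursts. Adding start-ups, the energy cost on $[0,T]$ is at least $k\,\E\sum_jY_j-O(1)$. This is enough if $\E\sum_jY_j\ge MN_T/32$.

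Otherwise, by the Cauchy--Schwarz inequality, the expected number of jobs served during these bursts is at most
\[
\mu\,\E\sum_jY_j\Lambda_j\le\mu\Big(\frac{M^2N_T}{32}\cdot\frac{2N_T}{\sigma^2}\Big)^{1/2}=\frac{M\mu N_T}{4\sigma}\le\frac{\zeta N_T}2 .
\]
Their arrivals thus exceed their departures by at least $\zeta N_T/2$ in expectation. Each following OFF period lasts longer than $s$ with probability $e^{-\nu s}$, independently of the past and of the clocks. The expected delay cost in these periods is therefore at least
\[
N_T\,\omega\int_0^{\zeta/(2M\mu)}e^{-\nu s}\Big(\frac\zeta2-M\mu s\Big)ds\ge N_T\,e^{-1/4}\frac{\omega\zeta^2}{8M\mu}\ge\frac{N_TKM}{32}.
\]
Only the last of these periods can extend past $T$. Its burst has bounded expected size, so it contributes $O(1)$ to this estimate. This proves \eqref{ipp}.

Now use the policy of Theorem~\ref{t1}. Both $\one(S={\rm ON})$ and the constant $1$ are covers, and the cheaper has average energy cost $c\pi+rk$. Also, $Mc\pi\le2c\pi\lambda/\mu\le2J^*$. By \eqref{rest}, \eqref{ski} and \eqref{ipp}, $J\le(27+34\frac e{e-1})J^*\le81J^*$.
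\end{IEEEproof}

\section{Numerical Results}

We evaluate the bounds for the pool size $M=15$ used in \cite{jiang}; no simulation is involved. By Theorem~\ref{t1}, the worst-case price is at least $15$ with three phases, $20$ with four and $22.8$ with ten. With arbitrarily many phases it lies between $23.7$ and $50.8$.

These are worst cases over the remaining parameters. They are approached with fast service, long silences and bursts that nearly fill the pool. The experiment in \cite{jiang} uses an IPP of peak load $5\times0.12/15=0.04$, and is far from this regime.

\section{Conclusions}

For pooled servers with MMPP traffic, no phase estimator can in general recover the performance of phase-dependent queue thresholds. The worst-case loss is a factor $\frac e{e-1}M+O(1)$. Spare capacity at the peak reduces it to order $\min\{M,(1-\rho)^{-1/3}\}$. We have not determined the additive constant in Theorem~\ref{t1}, or whether Theorem~\ref{t3} extends to discounting, finite buffers or two phases with positive arrival rates.

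\appendix

\begin{lemma}[Hard instances]\label{l1}
Let $\delta>0$. Take $\mu$ sufficiently large, then $B\le\infty$ sufficiently large, and then $\gamma$ sufficiently small. The price of the hard instance is at least $L/U-\delta$ for $\alpha=0$ and for all sufficiently small $\alpha>0$. A change of time unit gives the same bound for any prescribed $\alpha>0$.
\end{lemma}

\begin{IEEEproof}
A sum of $Z$ exponential stages of rate $n\gamma$ is exponential with rate $\gamma$. Given $Z\ge n$, so is the sum of its first $Z-n+1$ stages. Merging those stages into phase $n$ produces our silence. Hence every silence is exponential with rate $\gamma$, independently of what precedes it.

Let $T_k$ be the start of burst $k$, and let $\bar T$ be the mean length of a silence plus a burst. The renewal structure gives $\alpha\sum_k\E e^{-\alpha T_k}\to1/\bar T$ as $\alpha\downarrow0$. We also use the Abelian inequality: for a fixed policy, $\limsup_{\alpha\downarrow0}\alpha J$ is at most its average cost.

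\textbf{Phase-blind policies:} Let $\alpha>0$. The length of a silence is independent of the path that the policy would follow if that silence never ended. Since $c=\gamma$, the expected discounted running cost in the silence before $T_k$ equals
\begin{equation}\label{sil}
\E\big[e^{-\alpha T_k}W(T_k-)\big].
\end{equation}
So keeping a server active for a burst costs as much as starting it.

Condition on the seed, on $T_k$ and on the history before $T_k$, and measure time from $T_k$. Generate the burst by cutting a Poisson process $A$ of rate $(1-\varepsilon)M\mu$ at the burst length $\Lambda$. Let $(\tilde Q,\tilde W)$ be the path of the system when it is fed by the uncut process. It agrees with the real path before $\Lambda$. Since the policy is phase-blind, it is independent of the burst's type and length.

Let $Y$ be the maximum of $W(T_k-)$ and of $\tilde W$ on $[0,t_0]$, and put $y=\E Y$. On $\{\Lambda>t_0\}$, the servers counted in \eqref{sil} and those started by time $t_0$ number at least $Y$. This event has probability at least $e^{-t_0}$, which accounts for the first term in \eqref{L}.

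Let $P(t)$ count the ticks of servers that are active under $\tilde W$. Then $\tilde Q(t)\ge\min\{A(t),B\}-P(t)$, whether or not a job has been lost. For $t\in[t_0,t_1]$ we have $\E P(t)\le\mu(t_0y+M(t-t_0))$, and hence
\[
\E\tilde Q(t)\ge\mu\big[t_0(M-y)-\varepsilon Mt\big]^+-\E(A(t_1)-B)^+ .
\]
The burst is long and still in progress at time $t$ with probability $pe^{-t/\ell}$. Since $\omega\mu=\theta$, the delay cost accounts for the second term in \eqref{L}, up to an error of at most $\delta_B=\omega t_1\E(A(t_1)-B)^+$. This error tends to zero as $B\to\infty$.

Summing over bursts, every phase-blind policy has
\[
J\ge e^{-\alpha t_1}(L-\delta_B)\sum_k\E e^{-\alpha T_k}.
\]
Multiplied by $\alpha$, the right side tends to $(L-\delta_B)/\bar T$. By the Abelian inequality, this limit also bounds the average cost from below.

\textbf{A phase-aware threshold policy:} In a short burst use $\max\{W,v\}$ servers, and in a long burst use $M$. In a silence, leave $W$ unchanged while $Q>0$. When $Q=0$, use $\min\{W,1\}$ servers in the phases $j<n$ and none in phase $n$. This rule is monotone in $Q$ and hysteretic in the sense of \cite{jiang}.

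Charge the start-up of the first server to the preceding silence. The bursts that begin with an empty queue are then regeneration points, and the mean distance between them is at least $\bar T$. By the renewal--reward theorem and the Abelian inequality, it suffices to show that a regeneration cycle has expected cost at most $U+o(1)$, as first $\gamma\to0$ and then $\mu\to\infty$.

The \emph{busy part} of a cycle lasts until the phase is silent and the queue is empty. If it ends in phase $j<n$, one server runs for a further mean time $j/(n\gamma)$. If it ends in phase $n$, one start-up is charged. In both cases the rest of the cycle costs $j/n$ in expectation. As $\gamma\to0$, with probability tending to one the busy part ends before any phase change that follows the end of its first burst. So this contribution tends to $a_n$.

During the busy part, $W\ge1$ and $W$ does not decrease. Its length $\Theta$ is dominated by a busy period of an M/G/1 queue with arrival rate $\gamma$, in which a service time is the length of a burst plus the time one server needs for its jobs. This service time has an exponential moment. Thus $\Theta$ and the number $A'$ of arrivals during it have all moments bounded uniformly for small $\gamma$. The cost of the busy part is at most $M+\gamma M\Theta+\omega A'\Theta$, and so is uniformly integrable. Its expectation therefore tends to the start-up and delay cost of one isolated burst.

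The start-ups beyond the first server cost at most $v-1+pM$ in expectation. A short burst with $A'$ jobs and length $\Lambda$ has expected delay cost at most
\[
\omega\,\E\Big[A'\Lambda+\frac{A'(A'+1)}{2v\mu}\Big]\le\theta\Big(2M+\frac{M^2}v+\frac M{v\mu}\Big)\le\frac{3\theta M^2}v+O(1/\mu).
\]
In a long burst, the net input has negative drift and variance at most $2M\mu$ per unit time. The queue is at most twice the running maximum of the absolute value of the centered net input. Doob's inequality gives $\E[Q(t)^2\mid\Lambda]\le32M\mu t$ for $t\le\Lambda$. Since $\omega=\theta/\mu$, the expected delay cost is $O(\mu^{-1/2})$ during the burst and $O(1/\mu)$ while the queue drains, uniformly in $B$. The contributions sum to at most $U+o(1)$.
\end{IEEEproof}

\begin{lemma}[Reference system]\label{l2}
We have $\bar c\,\av{w}\le h\le H^*+3\En^*$.
\end{lemma}

\begin{IEEEproof}
The process $Kw$ has drift $\omega q-cw$, so \eqref{dyn} gives the first inequality.

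For the second, we adapt the square-root potential of the fluid analysis in \cite{rm} to discrete jobs and servers. Put
\[
X=(q-Q^*)^+,\qquad Y=w-W^*,\qquad I=(Y-\tfrac12)^2+X(X+1)/\beta^2 .
\]
Let $\varphi(X,Y)=\sqrt I-(Y-\frac12)$, except that $\varphi(0,0)$ is lowered from $1$ to $0$. Then $\varphi$ is nonnegative, nondecreasing in $X$ and nonincreasing in $Y$, and $\varphi(0,Y)=0$ for $Y\ge0$. Lowering $Y$ by one raises $\varphi$ by at most $2$, except at $(0,0)$, where the increase is $3$. We bound the changes of $\Phi=K\varphi+2cX/\mu$.

Arrivals, and ticks of clocks used by both systems, do not raise $X$. If $Y>0$, the other ticks lower a positive $X$ by one at rate $\mu Y$. If $Y<0$ and $q\ge Q^*\ge1$, they raise $X$ by one at rate $\mu|Y|$. In all other cases they leave $X$ unchanged. Put $X'=X+1$ in the rising case and $X'=X$ otherwise. Then $X\le X'\le q$, and these ticks give $I$ a drift of at most $-2\omega X'Y/K$.

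Reference start-ups never raise $\varphi$, so for an upper bound we may reduce their rate to $\omega X'/K$. Each changes $I$ by $2Y$. The combined drift of $I$ is then nonpositive, and by concavity so is that of $\sqrt I$. Thus ticks and start-ups give $K\varphi$ a drift of at most $-\omega X$. Lowering $\varphi(0,0)$ only helps at the other states. At $(0,0)$ itself, these events leave $\varphi$ at zero, so the bound holds there too.

Next combine the effect of reference shutdowns on $K\varphi$ with the drift of $2cX/\mu$. If $X>0$ or $Y<0$, the sum is at most $2cw-2cY=2cW^*$. At $(0,0)$ it is at most $3cw=3cW^*$. If $X=0$ and $Y>0$, it is zero.

Finally, each server started by $W^*$ raises $\Phi$ by at most $3K$, and stopping a server does not raise it. A jump of $W^*$ that coincides with another event is counted after that event. Now \eqref{dyn} gives $\omega\av{X}\le3\En^*$, and $q\le Q^*+X$ completes the proof.
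\end{IEEEproof}

\begin{lemma}[Catching up]\label{l3}
Under rule \eqref{rule}, the following hold.
\begin{enumerate}
\item[(a)] A period with $Q>q$ can begin only when $w>M$, and so only when $W$ already equals $M$.
\item[(b)] $M\bar c\,\av{\one(Q>q)}\le h$ and $\En(W)\le\En(V)+h$.
\item[(c)] If $d\ge0$ and $Q\le d$ whenever $W<M$, then $Q\le Q^*+d$ at all times.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Arrivals preserve $Q\le q$. This inequality can be broken only by a tick of a clock $i$ with $W<i\le w$. Since $W\ge\min\{w,M\}$, that requires $W=M<w$.

(b) The process $(Q-q)^+/\mu$ has drift at most $w-M\one(Q>q)$. The first inequality follows from \eqref{dyn} and Lemma~\ref{l2}. By (a), every upward jump of $W$ is an equal jump of $V$. Since also $W\le V+M\one(Q>q)$, the second inequality follows from the first.

(c) The process $(Q-Q^*)^+$ starts at zero and rises only at a tick of a clock $i$ with $W<i\le W^*$. At such a tick $W<M$, so $Q\le d$, and the tick leaves $Q$ unchanged.
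\end{IEEEproof}

\end{document}
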